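# Minimax estimation of the noise spectrum for systems started at rest with impulse responses longer than the data record

Claude

*Autonomous unpublished manuscript*

**Abstract**— Regularized system identification needs a description of the noise, but least squares leaves no residuals when the impulse response is as long as the data record. We show that the whole noise spectrum can still be recovered from one record. The system is single-input single-output, operates in open loop and starts at rest. Only the Euclidean norm of its impulse response is bounded, and the noise is stationary and Gaussian with a spectrum of Hölder smoothness $\beta>0$. The estimator applies the quadratic form of the generalized maximum likelihood (GML) criterion to band-pass filtered outputs. For every bounded input, it is minimax in the supremum norm up to a constant factor. The worst-case rate over bounded inputs is exactly $N^{-\beta/(3\beta+3)}$. Conditionally on a stationary Gaussian input with a continuous positive spectrum, the rate is $(\log^2N/N)^{\beta/(2\beta+1)}$ in probability. The main tool is an inequality showing that causality leaves residual degrees of freedom in every frequency band.

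**Index Terms**— Regularized system identification, generalized maximum likelihood, noise spectrum, minimax rates, triangular Toeplitz matrices.

## I. Introduction

The kernel-based regularization method makes it possible to estimate impulse responses whose length is comparable to the sample size [1], [2]. The estimate, the empirical Bayes (EB) tuning of its kernel and its error bounds all depend on the noise covariance. This covariance has to be learned from the same data, so noise must be told apart from dynamics, a long-standing concern in identification [3].

The asymptotic theory of the method mostly treats white noise and a fixed model order [4], [5]. In that setting, Zhang, Chen and Mu [6] showed that the generalized maximum likelihood (GML) estimator has the same limit as EB with the least squares (LS) noise variance. In their simulations the latter breaks down when there are as many parameters as equations, while GML continues to work. This raises a more basic question: what do the data say about the noise when LS leaves no residuals?

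Nonparametric noise models are usually obtained in one of three ways. Spectral analysis needs an impulse response that is short relative to the record [7]. Averaging over periods needs a periodic input [8]. The local polynomial method needs a frequency response that varies smoothly across neighboring frequency bins [9]. None of these covers a general input acting on dynamics as long as the record.

High-dimensional regression offers estimators of the variance of white noise. Dicker [10] treats random designs with independent rows, Liu, Zheng and Feng [11] use ridge residuals, and Verzelen and Gassiat [12] prove impossibility results for an unknown design covariance. On the matrix side, zeros of a fixed symbol in the unit disc are known to produce small singular values of Toeplitz sections [13]. The smallest singular value of a random rectangular Toeplitz matrix is studied in [14]. Estimating a spectrum requires many nearly null directions in every frequency band, uniformly over inputs.

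In this paper, we prove that these directions exist for bounded inputs when the system starts at rest. For Gaussian noise with a Hölder spectrum and impulse responses of bounded Euclidean norm, we then determine the minimax risk, up to constants, for each bounded input. We evaluate this risk for the worst bounded input and for stationary Gaussian inputs. No order, decay rate or frequency-domain smoothness of the plant is assumed. To our knowledge, even uniformly consistent estimation of the spectrum was not known under these conditions.

Section II gives the model. Section III reviews the LS and GML variance estimators and constructs the spectrum estimator. Section IV states the results, Section V illustrates them, and Section VI concludes. Proofs are in the Appendix.

## II. Regularized least squares estimators under colored noise

Consider the causal linear time-invariant system
$$y_k=\sum_{i\ge1}g_i^0u_{k-i}+v_k,\qquad k=1,\dots,N.\tag{1}$$

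*Assumption 1:*

(i) The input is real, known and independent of the noise, and $u_k=0$ for $k<0$.

(ii) The vector $\theta_0=[g_1^0,\dots,g_N^0]^T$ satisfies $\|\theta_0\|\le R$, where $R>0$.

(iii) The noise is stationary and Gaussian with zero mean and spectrum $S\in\mathcal S$.

Here $\mathcal S$ is a Hölder class. Given $\beta,L>0$ and $\ell=\lceil\beta\rceil-1$, it consists of the even, $2\pi$-periodic functions with
$$0\le S\le L,\qquad |S^{(\ell)}(\omega)-S^{(\ell)}(\omega')|\le L|\omega-\omega'|^{\beta-\ell}.$$

For a polynomial $F(z)=\sum_kf_kz^k$, let $T(F)$ be the $N\times N$ lower triangular Toeplitz matrix with first column $[f_0,\dots,f_{N-1}]^T$. Put $U(z)=\sum_{k<N}u_kz^k$. Then (1) reads
$$Y=\Phi\theta_0+V,\qquad \Phi=T(U).$$
With $d\mu=d\omega/2\pi$ on one period and $e_\omega=[1,e^{-\mathrm i\omega},\dots,e^{-\mathrm i(N-1)\omega}]^T$, the covariance of $V$ is
$$\Sigma(S)=\int S(\omega)e_\omega e_\omega^*\,d\mu .$$
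For a kernel matrix $P\succeq0$ and $Q=\Phi P\Phi^T+\Sigma(S)$, the regularized estimator and the EB criterion are
$$\widehat\theta(P,S)=P\Phi^TQ^{-1}Y,\qquad \mathscr C_{\rm eb}(P,S)=Y^TQ^{-1}Y+\log\det Q.$$
Both require $S$. We measure how well it can be estimated by
$$\mathscr R_N(u)=\inf_{\widehat S}\ \sup_{\|\theta_0\|\le R,\ S\in\mathcal S}E\|\widehat S-S\|_\infty .$$
The expectation is over the noise, with the input held fixed. In particular, the least favorable plant may depend on the input.

The letters $c,C$ denote positive constants that may change from line to line. They are absolute in Lemma 1 and Proposition 2. Elsewhere they may depend on $\beta,L,R$ and, for Gaussian inputs, on the input spectrum. All statements are for $N$ above a threshold with the same dependence.

## III. Review of the LS and GML variance estimators and a band-wise extension

The LS variance estimator divides the residual sum of squares by $N-\operatorname{rank}\Phi$. Both vanish when $u_0\ne0$. The GML variance estimator [6] is $Y^T\overline Q^{-1}Y/N$, where $\overline Q=\Phi\overline P\Phi^T+I$. For $\overline P=I/\lambda$, its matrix is
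$$W_\lambda=(I+\Phi\Phi^T/\lambda)^{-1}.$$
Dividing by $\operatorname{Tr}W_\lambda$ instead of $N$ gives the ridge estimator of [11]. The trace tends to $N-\operatorname{rank}\Phi$ as $\lambda\to0$, so it counts residual degrees of freedom.

We split this count by frequency. Throughout, $J\ge4$ is a power of two and $I_j=[2\pi j/J,2\pi(j+1)/J)$. Define
$$w_\lambda(\omega)=e_\omega^*W_\lambda e_\omega,\qquad \nu_j(\lambda)=\int_{I_j}w_\lambda\,d\mu ,\qquad j=0,\dots,J-1.$$
Then $0<w_\lambda\le N$, $w_\lambda$ is even, and $\sum_j\nu_j(\lambda)=\operatorname{Tr}W_\lambda$.

For an arc $I$, let $aI$ denote the concentric arc that is $a$ times as long.

*Lemma 1:* For each arc $I$ of length $h\in[1/N,\pi/2]$, there is a polynomial $F$ such that

(i) $|F|\le1$ on the closed unit disc, $|F(e^{\mathrm i\omega})|\ge1/2$ on $I$, and $|F(e^{\mathrm i\omega})|\le1/N$ outside $3I$;

(ii) $\sum_kk|f_k|^2\le C\log N$;

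(iii) $|F(e^{-s+\mathrm i\omega})|\ge1/4$ for $\omega\in I$ and $0\le s\le ch/\log N$.

Let $F_j$ be this filter for $I_j$. Given $\lambda_0,\dots,\lambda_{J-1}>0$, put
$$M_j=T(F_j)^*W_{\lambda_j}T(F_j),\qquad \rho_j(\omega)=e_\omega^*M_je_\omega,$$
$$t_j=\int_{3I_j}\rho_j\,d\mu,\qquad Z_j=\frac{Y^TM_jY}{t_j}.$$
Thus $Z_j$ is the GML quadratic form of the filtered output, renormalized. Let $\pi_j$ be the probability measure $\rho_j\,d\mu/t_j$ on the interval $3I_j$, and extend these definitions periodically to all integers $j$.

The estimator $\widehat S$ equals, on $I_j$, the polynomial $\Pi_j$ of degree at most $\ell$ determined by
$$\int\Pi_j\,d\pi_{j+4i}=Z_{j+4i},\qquad i=0,\dots,\ell.\tag{2}$$
For $\beta\le1$, this is simply $\widehat S=Z_j$ on $I_j$.

## IV. Main results

We first bound the degrees of freedom $\nu_j$ and then convert the bounds into risks. The starting point ties $w_\lambda$ to the values of $U$ inside the unit disc.

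*Proposition 1:* Suppose that $\lambda\ge1$ and $\sum_{k<N}|u_k|\le N^{3/2}/2$. There is a function $\Psi$, which is a finite sum of squared moduli of polynomials, such that $\Psi(e^{\mathrm i\omega})=w_\lambda(\omega)$ and
$$\Psi(z)\ge\frac1{16}\left(s+\frac{|U(z)|^2}{N\lambda}\right)^{-1}\quad\text{for }|z|=e^{-s},\ s\ge\frac{4\log N}{N}.\tag{3}$$

A bounded input cannot make $U$ large on a whole arc deep inside the disc. Inequality (3) therefore prevents it from exhausting the degrees of freedom of any band.

*Proposition 2:* Suppose that $1\le\lambda\le N/(16\log^2N)$ and $m=(N\lambda/J^3)^{1/2}\ge\log^2N$.

(i) If $|u_k|\le1$ for all $k$, the $i$th smallest of the numbers $\nu_j(\lambda)$ is at least $cm\sqrt i$, for $i=1,\dots,J$.

(ii) Some input with values in $\{-1,0,1\}$ has $\nu_0(\lambda)\le Cm$.

Random inputs leave many more degrees of freedom, because $U$ then has many zeros near the unit circle.

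*Assumption 2:* The sequence $\{u_k\}_{k\ge0}$ is stationary and Gaussian, with zero mean and a continuous, strictly positive spectrum $S_u$.

*Proposition 3:* Suppose that Assumption 2 holds.

(i) If $J\le N^\gamma$ for a fixed $\gamma<1$, then $\min_j\nu_j(1)\ge cN/(J\log N)$ with probability tending to one.

(ii) $E\operatorname{Tr}W_{\sqrt N}\le CN/\log N$.

The following condition involves only the input and $\beta$.

*Definition 1:* Put $\delta=J^{-\beta}$. The number $J$ is *resolved* by the input if there are $\lambda_0,\dots,\lambda_{J-1}>0$ with
$$\lambda_j\le\delta\,\nu_j(\lambda_j)\ \text{ for all }j,\qquad \sum_{j=0}^{J-1}\exp\{-\delta^2\nu_j(\lambda_j)\}\le\frac12 .\tag{4}$$

The first inequality controls the leakage of the plant into $Z_j$, and the second controls the random errors. Since $\nu_j\le N/J$, a resolved $J$ satisfies $J\le2N$.

**Theorem 1:** Suppose that Assumption 1 holds, and fix any input.

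(i) If $J$ is resolved and $J^\beta\ge\log N$, the estimator (2), with $\lambda_j$ from (4), is well defined and satisfies
$$\sup_{\|\theta_0\|\le R,\ S\in\mathcal S}E\|\widehat S-S\|_\infty\le CJ^{-\beta}.$$

(ii) If $J$ is not resolved, then $\mathscr R_N(u)\ge cJ^{-\beta}$.

Consequently, if a largest resolved number $J_*$ exists and $J_*^\beta\ge\log N$, then
$$cJ_*^{-\beta}\le\mathscr R_N(u)\le CJ_*^{-\beta}.\tag{5}$$

The estimator uses neither $R$ nor $L$. The next theorem shows that (5) applies to every bounded input and finds its worst value.

**Theorem 2:** Suppose that Assumption 1 holds. Then (5) holds for every input with $|u_k|\le1$, and
$$cN^{-\frac{\beta}{3\beta+3}}\le\sup_{|u_k|\le1}\mathscr R_N(u)\le CN^{-\frac{\beta}{3\beta+3}}.$$
The upper bound is attained with an input-independent $J$ of order $N^{1/(3\beta+3)}$ and $\lambda_j=J^\beta$.

Moreover, with this choice for $\beta=1$, $E\|\widehat S-S\|_\infty\to0$ for every continuous spectrum $S$, whether or not it lies in $\mathcal S$. The convergence is uniform over $|u_k|\le1$ and $\|\theta_0\|\le R$.

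**Theorem 3:** Suppose that Assumptions 1 and 2 hold. For each $\epsilon>0$, there is $c_\epsilon>0$ such that, for all sufficiently large $N$,
$$c_\epsilon\left(\frac{\log^2N}{N}\right)^{\frac{\beta}{2\beta+1}}\le\mathscr R_N(u)\le C\left(\frac{\log^2N}{N}\right)^{\frac{\beta}{2\beta+1}}$$
with probability at least $1-\epsilon$ over the input.

Finally, the estimate can replace the true spectrum in regularized identification. For this purpose, replace $\widehat S$ by its even part, which does not increase its error.

*Corollary 1:* In the setting of Theorem 2 or 3, let $\delta_N$ be the corresponding rate. Suppose also that $S\in\mathcal S$ is fixed and strictly positive, and that $\|\Phi\theta_0\|^2=O_p(N)$. Then
$$\sup_{P\succeq0}\frac1N\big|\mathscr C_{\rm eb}(P,\widehat S)-\mathscr C_{\rm eb}(P,S)\big|=O_p(\delta_N),$$
$$\sup_{P\succeq0}\frac1N\big\|\Phi\widehat\theta(P,\widehat S)-\Phi\widehat\theta(P,S)\big\|^2=O_p(\delta_N^2).$$

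These bounds hold simultaneously for all kernels, including those chosen from the data. They do not assert that the minimizers of the two criteria are close.

## V. Illustration

### A. The cost of unknown dynamics

When the noise is observed directly, the classical rate in the supremum norm is $(\log N/N)^{\beta/(2\beta+1)}$ [15]. Theorem 3 gives the same expression with $N/\log N$ samples. Under Gaussian excitation, an arbitrary plant of bounded norm therefore costs one logarithmic factor in sample size. Under the worst bounded input it changes the exponent, as Table I shows.

TABLE I. Minimax rates for a Lipschitz spectrum ($\beta=1$).

| Experiment | Rate |
|---|---|
| Noise observed directly [15] | $(\log N/N)^{1/3}$ |
| Unknown plant, Gaussian input | $(\log^2N/N)^{1/3}$ |
| Unknown plant, worst bounded input | $N^{-1/6}$ |

### B. The initial condition cannot be dropped

We use the following theorem of Balister, Bollobás, Morris, Sahasrabudhe and Tiba [16]. For each $d\ge2$, there is a polynomial $\Lambda_d$ of degree $d$ with coefficients $\pm1$ such that
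$$|\Lambda_d(z)|^2\ge cd\quad\text{for }|z|=1,\tag{6}$$
where $c$ is absolute.

Apply the coefficients of $\Lambda_N$ as $u_{-N},\dots,u_0$, with zero input otherwise, to a finite impulse response of order $2N$. The $N\times2N$ regression matrix $\widetilde\Phi$ satisfies $\widetilde\Phi\widetilde\Phi^T=\Sigma(|\Lambda_N|^2)\succeq cNI$. For $\xi\sim\mathcal N(0,\varepsilon I)$, the plant $\theta=\widetilde\Phi^T(\widetilde\Phi\widetilde\Phi^T)^{-1}\xi$ has output $\xi$ and $E\|\theta\|^2\le\varepsilon/c$.

This random plant with spectrum $L/2-\varepsilon$ gives the same law of $Y$ as the zero plant with spectrum $L/2$. For a small fixed $\varepsilon$, it satisfies $\|\theta\|\le R$ with probability at least $0.9$. Hence no estimator is uniformly consistent for these inputs.

## VI. Concluding remark

For a single-input system started at rest in open loop, a norm bound on the impulse response is enough to separate a smooth Gaussian noise spectrum from the dynamics. The GML quadratic form, applied band by band, does so at the minimax rate for every bounded input. The rate-optimal tuning uses the smoothness $\beta$. Adaptation to $\beta$, feedback and several inputs are not treated here.

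## Appendix

### A. Preliminaries

The matrices $T(F)$ commute with one another, and $\|T(F)\|\le\max_{|z|=1}|F(z)|$. We have $0\prec W_\lambda\preceq I$ and, for complex $x$,
$$x^*W_\lambda x=\min_\theta\ \|x-\Phi\theta\|^2+\lambda\|\theta\|^2.\tag{7}$$
The minimizer is $\Phi^T(\lambda I+\Phi\Phi^T)^{-1}x$.

For any polynomial $F$,
$$T(F)e_\omega=F(e^{\mathrm i\omega})e_\omega-\tau_\omega,\qquad \int\|\tau_\omega\|^2d\mu\le\sum_kk|f_k|^2.\tag{8}$$
Indeed, the entries of $\tau_\omega$ are $e^{-\mathrm it\omega}\sum_{k>t}f_ke^{\mathrm ik\omega}$ for $0\le t<N$, and Parseval's identity gives the bound.

The function $\nu_j(\lambda)$ is continuous and nondecreasing, while $\nu_j(\lambda)/\lambda$ decreases strictly to zero. Therefore
$$\delta\nu_j(\lambda)\le\lambda\ \text{ and }\ \lambda_j\le\delta\nu_j(\lambda_j)\quad\Longrightarrow\quad\nu_j(\lambda_j)\le\nu_j(\lambda).\tag{9}$$

We also use Birgé's form of Fano's inequality [17, Corollary 2.18]. For probability measures $\mathbb P_0,\dots,\mathbb P_m$ with $m\ge1$, and disjoint events $\mathcal A_0,\dots,\mathcal A_m$,
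$$\min_i\mathbb P_i(\mathcal A_i)\le\max\left\{0.85,\ \frac{\max_i\mathrm{KL}(\mathbb P_i\|\mathbb P_0)}{\log(m+1)}\right\}.\tag{10}$$

### B. Proof of Lemma 1

Let $p=\lceil2\pi e/h\rceil$ and $k=\lceil2\log N\rceil$. The function
$$\left(\frac{\sin(p\omega/2)}{p\sin(\omega/2)}\right)^{2k}$$
is a nonnegative trigonometric polynomial of degree $d=k(p-1)\le Ch^{-1}\log N$. It equals one at zero and its Fourier coefficients are bounded by its mean, so its mean is at least $1/(2d+1)$. It is at most $e^{-2k}$ for $h/2\le|\omega|\le\pi$.

Normalize it to have mean one. Its mass outside $[-h/2,h/2]$ is then at most $(2d+1)e^{-2k}\le1/N$. Convolve it with the indicator of $2I$ and multiply by $e^{\mathrm id\omega}$. The result is a polynomial $F(e^{\mathrm i\omega})$ of degree at most $2d$ satisfying (i).

Next, $\sum k|f_k|^2\le2d\int|F|^2d\mu\le2d\int|F|\,d\mu=2dh/\pi$, which gives (ii). Bernstein's inequality gives $|F'|\le2d$ on the disc, and (iii) follows. ∎

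### C. Proof of Proposition 1

Write $W_\lambda=A^TA$, where $A$ is the inverse of the lower triangular Cholesky factor of $I+\Phi\Phi^T/\lambda$. Put $B=A\Phi/\sqrt\lambda$. For $t=1,\dots,N$, define
$$a_t(z)=\sum_{k=1}^tA_{tk}z^{t-k},\qquad \tilde a_t(z)=\sum_{k=1}^tA_{tk}z^{k-1},\qquad b_t(z)=\sum_{k=1}^tB_{tk}z^{t-k},$$
and set
$$K_t=\sum_{i\le t}|\tilde a_i|^2,\qquad K_0=0,\qquad H=\sum_{t\le N}|a_t|^2,\qquad \Psi=\frac{K_N+H}2.$$
The coefficients are real, so $|a_t|=|\tilde a_t|$ on the unit circle. There $K_N=H=\Psi=w_\lambda$.

*An exact identity.* Let $A_t,B_t,\Phi_t$ be the leading $t\times t$ blocks. Triangularity gives
$$A_t^TA_t=(I+\Phi_t\Phi_t^T/\lambda)^{-1},\qquad B_t=A_t\Phi_t/\sqrt\lambda.$$
Let $E_t$ be the matrix that reverses the order of the coordinates. Since $\Phi_t$ is Toeplitz, $E_t\Phi_tE_t=\Phi_t^T$, and hence
$$B_t^TB_t=I-(I+\Phi_t^T\Phi_t/\lambda)^{-1}=I-E_tA_t^TA_tE_t.$$
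Evaluating these Hermitian forms at $[z^{t-1},\dots,z,1]^T$ gives
$$K_t(z)=\sum_{i\le t}|z|^{2(t-i)}\big(1-|b_i(z)|^2\big).$$
It follows that
$$1-|b_t|^2=(K_t-K_{t-1})+(1-|z|^2)K_{t-1}.\tag{11}$$
This is a Christoffel–Darboux identity of the kind familiar from displacement structure [18].

*Comparison with $U$.* By the definition of $B$, the polynomial $\sqrt\lambda\,b_t$ consists of the terms of $a_tU$ of degree less than $t$. The rows of $A$ have norm at most one. For $t>N/2$, the omitted terms therefore have total modulus at most
$$|z|^t\sqrt N\sum_k|u_k|\le e^{-sN/2}N^2/2\le1/2.$$
Since $\lambda\ge1$, we get $|b_t|^2\le2|a_tU|^2/\lambda+1/2$. Insert this in (11) and average over the integers $t\in(N/2,N]$, of which there are at least $N/2$. This gives
$$\frac12\le\Big(\frac2N+2s\Big)K_N+\frac{4|U|^2}{N\lambda}H\le8\Big(s+\frac{|U|^2}{N\lambda}\Big)\Psi,$$
which is (3). ∎

We record one consequence. Let $F$ be the filter of Lemma 1 for the middle third of $I_j$. By Parseval's identity, the circular means of $|F|^2\Psi$ increase with the radius. Since $w_\lambda\le N$,
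$$\int(|F|^2\Psi)(re^{\mathrm i\omega})\,d\mu\le\nu_j(\lambda)+\frac1N,\qquad0\le r\le1.\tag{12}$$

### D. Proof of Proposition 2

(i) It suffices to show that any $i$ bands include one with $\nu_j\ge cm\sqrt i$. Put $s=1/(mJ\sqrt i)$. The hypotheses give
$$\frac{4\log N}N\le\frac1{\sqrt{N\lambda}}\le s\le\frac1{J\log^2N},$$
so (3) and Lemma 1(iii) apply on $|z|=e^{-s}$.

On this circle, $\int|U|^2d\mu\le\sum_ke^{-2sk}\le1/s$. One of the $i$ bands, say $I_j$, contributes at most $1/(is)$ to the integral. The average of $|U|^2$ over its middle third is then at most $3J/(is)=3sN\lambda$. By (3) and Jensen's inequality, the average of $\Psi$ there is at least $1/(64s)$. Now (12) gives
$$\nu_j(\lambda)+\frac1N\ge\frac1{16}\cdot\frac1{3J}\cdot\frac1{64s}=\frac{m\sqrt i}{3072}.$$

(ii) With $p=J/2$ and the polynomial in (6), take
$$U(z)=\Lambda_{\lceil m\rceil}(z^p)\,(1+z+\dots+z^{p-1}).$$
It has at most $mJ\le N$ coefficients, each equal to $\pm1$. On $I_0$, the second factor has modulus at least $2p/\pi$, so $|U|^2\ge cmJ^2$ there.

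Use $\theta=e_\omega/U(e^{\mathrm i\omega})$ in (7), and apply (8) with $F=U$. This gives $w_\lambda\le(\|\tau_\omega\|^2+\lambda N)/|U|^2$ on $I_0$. Hence
$$\nu_0(\lambda)\le\frac{(mJ)^2+\lambda N/J}{cmJ^2}=\frac{2m}c.\qquad∎$$

### E. Proof of Proposition 3

(i) Put $s=8\log N/N$ and
$$f_\varphi(\zeta)=\sqrt s\,U(e^{\mathrm i\varphi-s\zeta}),\qquad f_*(\zeta)=\frac{\zeta-1}{(\zeta+1)^2}.$$
Let $\|\cdot\|_{\mathcal D}$ be the supremum norm on $\mathcal D=\{|\zeta-1|\le1/2\}$, and set
$$\chi(f)=\max\{0,\ 0.08-\|f-f_*\|_{\mathcal D}\}.$$
We have $|f_*|\ge0.08$ on $\partial\mathcal D$. By Rouché's theorem, $\chi(f_\varphi)>0$ implies that $f_\varphi$ has a zero in $\mathcal D$.

In the middle ninth of a given band, choose angles $\varphi_1,\dots,\varphi_m$ spaced $2s$ apart, with $m\ge c/(Js)$. Their distances from $\pi\mathbb Z$, divided by $s$, tend to infinity uniformly.

*Expectation.* We claim that $E\chi(f_\varphi)\ge c$ for all these angles in all bands. It suffices to consider a subsequence along which $N\to\infty$ and $\varphi\to\varphi_\infty$. Put $d_\zeta(\omega)=\sum_{k<N}e^{k(\mathrm i\omega-s\zeta)}$. Then
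$$Ef_\varphi(\zeta)\overline{f_\varphi(\zeta')}=s\int S_u(\omega)\,d_\zeta(\varphi+\omega)\overline{d_{\zeta'}(\varphi+\omega)}\,d\mu,$$
$$Ef_\varphi(\zeta)f_\varphi(\zeta')=s\int S_u(\omega)\,d_\zeta(\varphi+\omega)\,d_{\zeta'}(\varphi-\omega)\,d\mu.$$

For $\zeta,\zeta'$ in a compact subset of the right half-plane, $|d_\zeta(\omega)|\le C/(s+|\omega|)$ on $[-\pi,\pi]$. Also, $s\int d_\zeta\overline{d_{\zeta'}}\,d\mu\to1/(\zeta+\bar\zeta')$, because $Ns\to\infty$. The first expectation therefore tends to $S_u(\varphi_\infty)/(\zeta+\bar\zeta')$. The second tends to zero, because its two factors concentrate at scale $s$ around points whose distance is much larger than $s$.

Bounded second moments and Cauchy's estimates give tightness. Thus $f_\varphi$ converges in law, in the norm $\|\cdot\|_{\mathcal D}$, to
$$\sqrt{S_u(\varphi_\infty)}\int_0^\infty e^{-\zeta x}\,d\mathcal B(x),$$
where $\mathcal B$ is a standard complex Brownian motion. The function $f_*$ is the Laplace transform of $(1-2x)e^{-x}\in L^2$. It lies in the Cameron–Martin space of the limit, and hence in its support. Since $\chi$ is bounded and continuous, the claim follows.

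*Concentration.* Apply the area sub-mean inequality on $\{|\zeta-1|<3/4\}$. The corresponding angular windows are disjoint, so for every input
$$\sum_i\|f_{\varphi_i}\|_{\mathcal D}^2\le C\int_{1/4}^{7/4}\!\int|U(e^{-sx+\mathrm i\omega})|^2\,d\mu\,dx\le C\|u\|^2.$$
The map $u\mapsto f_\varphi$ is linear, so $\sum_i\chi(f_{\varphi_i})$ is $C\sqrt m$-Lipschitz in $u$. The covariance of $u$ is at most $\|S_u\|_\infty I$. By Gaussian concentration, the sum is at least $cm$ with probability at least $1-e^{-cm}$.

Since $m\ge cN^{1-\gamma}/\log N$, we may take a union bound over the bands. With probability tending to one, each band then has at least $cm$ zeros $z_i$ of $U$ such that:

- $-\log|z_i|\in[s/2,3s/2]$;
- their arguments lie in the middle third of the band and are at least $s$ apart.

*Counting.* By Markov's inequality, the input condition of Proposition 1 holds with probability tending to one. Take $\lambda=1$ and $F$ as in (12). By (3) and Lemma 1(iii), $(|F|^2\Psi)(z_i)\ge c/s$.

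Discs of radius $cs$ around the $z_i$ are disjoint and lie in an annulus of width $Cs$ inside the unit disc. The sub-mean inequality and (12) give
$$\frac{cm}s\le\sum_i(|F|^2\Psi)(z_i)\le\frac Cs\Big(\nu_j(1)+\frac1N\Big).$$
This proves (i).

(ii) Let $D(\lambda)=\log\det(\lambda I+\Phi\Phi^T)$. Its derivative with respect to $\log\lambda$ is $\operatorname{Tr}W_\lambda$, which is nondecreasing. Hence
$$\tfrac14\log N\cdot\operatorname{Tr}W_{\sqrt N}\le D(N^{3/4})-D(N^{1/2}).\tag{13}$$

*Upper bound on $D$.* For $0<r<1$, put $\Delta=\operatorname{diag}(1,r,\dots,r^{N-1})$ and $\Phi_r=\Delta\Phi\Delta^{-1}=T(U(r\,\cdot))$. Then
$$\begin{aligned}
e^{D(\lambda)}\det\Delta^2&=\det(\lambda\Delta^2+\Phi_r\Delta^2\Phi_r^T)\\
&\le\det(\lambda I+\Phi_r\Delta^2\Phi_r^T)=\det\Delta^2\,\det(\lambda\Delta^{-2}+\Phi_r^T\Phi_r).
\end{aligned}$$
The arithmetic–geometric mean inequality gives $D(\lambda)\le N\log(\lambda r^{-2N}+\sum_ku_k^2r^{2k})$. Taking $r^{-2N}=N^{1/8}$ and using Jensen's inequality,
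$$ED(N^{3/4})\le N\log(N/\log N)+CN.\tag{14}$$

*Lower bound on $D$.* We use Bini's approximation of triangular Toeplitz matrices by scaled circulants [19]. Now let $r^{2N}=1/N$. Multiplication by $U$ modulo $z^N-r^N$ has matrix $\Phi+r^N\Gamma$, where $\Gamma_{tk}=u_{N+t-k}$ for $k>t$ and $\Gamma_{tk}=0$ otherwise. Its eigenvalues are the values of $U$ at the roots of $z^N=r^N$. Write
$$\Phi+r^N\Gamma=\begin{bmatrix}\Phi&\sqrt\lambda I\end{bmatrix}\begin{bmatrix}I\\ r^N\Gamma/\sqrt\lambda\end{bmatrix}.$$
The Cauchy–Binet formula and the Cauchy–Schwarz inequality give
$$\prod_{z^N=r^N}|U(z)|^2\le e^{D(\lambda)}\det\Big(I+\frac{\Gamma^T\Gamma}{N\lambda}\Big)\le e^{D(\lambda)}\Big(1+\frac{\|u\|^2}{N\lambda}\Big)^N.$$

At each root, $E|U(z)|^2\ge(\min S_u)\sum_{k<N}r^{2k}\ge cN/\log N$. The real or the imaginary part of $U(z)$ is a centered Gaussian variable carrying at least half of this variance. Thus $E\log|U(z)|^2\ge\log(N/\log N)-C$, and
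$$ED(N^{1/2})\ge N\log(N/\log N)-CN.$$
Together with (13) and (14), this proves (ii). ∎

### F. Proof of Theorem 1

(i) Write $\nu_j=\nu_j(\lambda_j)$. By (4), $\nu_j\ge\delta^{-2}\log2$, and by hypothesis $\delta^{-1}\ge\log N$.

*Localization.* By (8) and $W_{\lambda_j}\preceq I$,
$$\big|\sqrt{\rho_j}-|F_j|\sqrt{w_{\lambda_j}}\big|\le\|\tau_\omega\|.$$
Lemma 1 therefore gives
$$t_j\ge\frac{\nu_j}8-C\log N\ge\frac{\nu_j}{16},\qquad \int_{(3I_j)^c}\rho_j\,d\mu\le C\log N\le C\delta t_j.\tag{15}$$
In particular, $\operatorname{Tr}M_j\le Ct_j$. Also, $0\preceq M_j\preceq I$.

*Mean.* Put $x=\Phi\theta_0$. Since $T(F_j)x=\Phi T(F_j)\theta_0$, relations (7), (4) and (15) give
$$x^TM_jx\le\lambda_jR^2\le16R^2\delta t_j.$$
Moreover, $EV^TM_jV=\int S\rho_j\,d\mu$. Hence
$$\Big|EZ_j-\int S\,d\pi_j\Big|\le C\delta.\tag{16}$$

*Fluctuation.* On real vectors, the form $M_j$ agrees with its real part $M_j'$, and $0\preceq M_j'\preceq I$. The cross term $2x^TM_j'V$ is Gaussian with variance at most $4Lx^TM_jx\le Ct_j$. The term $V^TM_j'V$ is a weighted sum of independent $\chi_1^2$ variables. Its weights lie in $[0,L]$, and their squares sum to at most $L^2\operatorname{Tr}M_j\le Ct_j$. Bernstein's inequality gives
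$$\Pr(|Z_j-EZ_j|>y)\le4\exp\{-c\nu_j\min(y^2,y)\}.$$
For $y=a\delta$ with $a\ge\max(1,1/c)$, it follows from (4) that
$$\Pr\big(\max_j|Z_j-EZ_j|>a\delta\big)\le4\Big(\sum_je^{-\delta^2\nu_j}\Big)^{ca}\le4\cdot2^{-ca}.$$
Integrating over $a$ and using (16),
$$E\max_j\Big|Z_j-\int S\,d\pi_j\Big|\le C\delta.\tag{17}$$
So far, only the bounds $0\le S\le L$ on the spectrum have been used.

*Interpolation.* In the variable $J\omega/2\pi-j$, the measure $\pi_{j+4i}$ is supported on $[4i-1,4i+2]$. In the monomial basis, the matrix of (2) therefore has entries bounded in terms of $\ell$. By multilinearity, its determinant is the expected Vandermonde determinant of independent draws from these measures. The supports are ordered and at least one apart, so the determinant is at least one.

Thus (2) has a unique solution, and the inverse matrix is bounded in terms of $\ell$. The Taylor polynomial of $S$ at $2\pi j/J$ approximates $S$ within $C\delta$ on all these supports. Comparing it with $\Pi_j$ gives
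$$\|\widehat S-S\|_\infty\le C\delta+C\max_j\Big|Z_j-\int S\,d\pi_j\Big|,$$
and (17) proves (i).

(ii) *Choice of bands.* Let $\lambda_j$ solve $\lambda=\delta\nu_j(\lambda)$ if this equation has a positive solution. Otherwise $\delta\nu_j(\lambda)<\lambda$ for all $\lambda>0$, and we take $\lambda_j=1/(2\delta)$, so that $\delta^2\nu_j(\lambda_j)<1/2$. Write $\nu_j=\nu_j(\lambda_j)$. Since $J$ is not resolved, in either case
$$\delta\nu_j\le\lambda_j\ \text{ for all }j,\qquad\sum_je^{-\delta^2\nu_j}>\frac12.$$
By symmetry, the bands in $[0,\pi)$ contribute more than $1/4$ to the sum. As $\sum_{m\ge1}1/(8m^2)<1/4$, for some $m\ge1$ the $m$th largest of their terms is at least $1/(8m^2)$. We thus have $m$ bands in $[0,\pi)$ with
$$\delta^2\nu_j\le\log(8m^2)\le4\log(m+1).$$

*Hypotheses.* Fix a smooth function $\psi$ supported in $(0,1)$, with $0\le\psi\le1$ and maximum one. For each selected band, let $\psi_j$ be the even periodic function equal to $\psi(J\omega/2\pi-j)$ on $[0,\pi]$. For a sufficiently small constant $\varepsilon>0$, the spectra
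$$S_j=L/2-\varepsilon\delta\psi_j$$
belong to $\mathcal S$ and are at least $L/4$.

Under the reference hypothesis, the plant is zero and the spectrum is $L/2$. Under hypothesis $j$, the spectrum is $S_j$ and the plant is
$$\theta=\Phi^T(\lambda_jI+\Phi\Phi^T)^{-1}\xi,\qquad\xi\sim\mathcal N(0,\Xi),\qquad\Xi=\varepsilon\delta\,\Sigma(\psi_j),$$
with $\xi$ independent of the noise. Put $W=W_{\lambda_j}$. Then $\operatorname{Tr}(W\Xi)\le2\varepsilon\delta\nu_j$, and (7) gives
$$E\|\theta\|^2\le\operatorname{Tr}(W\Xi)/\lambda_j\le2\varepsilon.\tag{18}$$

*Divergence.* Since $\Phi\theta=(I-W)\xi$, the output is centered Gaussian with covariance
$$Q_j=\tfrac L2I-W\Xi-\Xi W+W\Xi W\succeq\Sigma(S_j)\succeq\tfrac L4I.$$
In the Frobenius norm,
$$\|Q_j-\tfrac L2I\|_F^2\le9\|W\Xi\|_F^2\le9\|\Xi\|\operatorname{Tr}(W\Xi)\le18\varepsilon^2\delta^2\nu_j.$$
Use $x-\log(1+x)\le x^2$ for $x\ge-1/2$ in the formula for the Kullback–Leibler divergence between Gaussian laws. The divergence of hypothesis $j$ from the reference is then at most $C\varepsilon^2\log(m+1)$.

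The $m+1$ spectra are $\varepsilon\delta$ apart in the supremum norm. For small $\varepsilon$, (10) shows that any estimator has error at least $\varepsilon\delta/2$, with probability at least $0.15$, under one of the hypotheses. By (18), we can also ensure $\Pr(\|\theta\|>R)\le0.05$. Some fixed plant with $\|\theta\|\le R$ therefore gives risk at least $\varepsilon\delta/20$. This proves (ii).

Applying (i) to $J_*$ and (ii) to $2J_*$ gives (5). ∎

### G. Proof of Theorem 2

For a constant $\kappa>0$, choose $J$ with
$$\kappa\le N/J^{3\beta+3}<2^{3\beta+3}\kappa,$$
and put $\lambda=1/\delta=J^\beta$. Proposition 2 applies for large $N$, with $\delta^2m=(N/J^{3\beta+3})^{1/2}$.

First take $\kappa$ large. For every input with $|u_k|\le1$, the $i$th smallest value of $\delta^2\nu_j(\lambda)$ is at least $c\sqrt{\kappa i}$. Both parts of (4) then hold with $\lambda_j=\lambda$, and $J^\beta\ge\log N$. Theorem 1 gives (5) and the upper bound.

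Next take $\kappa$ small. The input of Proposition 2(ii) has $\delta^2\nu_0(\lambda)\le1/2$, so $\delta\nu_0(\lambda)\le\lambda$. By (9), any $\lambda_0$ satisfying the first part of (4) contributes at least $e^{-1/2}>1/2$ to the sum in (4). Hence $J$ is not resolved, and Theorem 1(ii) gives the lower bound.

For the last assertion, $\widehat S=Z_j$ on $I_j$, and (17) holds for any bounded spectrum. The remaining error is at most the oscillation of $S$ on $3I_j$. For continuous $S$, this tends to zero uniformly in $j$. ∎

### H. Proof of Theorem 3

Choose $J$ with
$$\kappa\le\frac N{J^{2\beta+1}\log^2N}<2^{2\beta+1}\kappa.$$

For large $\kappa$, Proposition 3(i) gives $\min_j\delta^2\nu_j(1)\ge2\log N$ with probability tending to one. Then (4) holds with $\lambda_j=1$, and Theorem 1(i) gives the upper bound.

For the lower bound, apply Markov's inequality to Proposition 3(ii). With probability at least $1-\epsilon$, at least half of the bands satisfy
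$$\delta^2\nu_j(\sqrt N)\le C\kappa\epsilon^{-1}\log N\le\tfrac12\log J,$$
provided that $\kappa$ is small in terms of $\epsilon$ and $N$ is large. For these bands, $\delta\nu_j(\sqrt N)\le J^\beta\log J\le\sqrt N$, because $\beta/(2\beta+1)<1/2$.

By (9), whenever the first part of (4) holds, the sum in (4) is at least $(J/2)J^{-1/2}>1/2$. Thus $J$ is not resolved, and Theorem 1(ii) applies. ∎

### I. Proof of Corollary 1

Let $\varepsilon=\|\widehat S/S-1\|_\infty=O_p(\delta_N)$, and work on the event $\varepsilon\le1/2$. Put $\Sigma=\Sigma(S)$ and $\widehat Q=\Phi P\Phi^T+\Sigma(\widehat S)$. Then $-\varepsilon\Sigma\preceq\widehat Q-Q\preceq\varepsilon\Sigma$ and $\Sigma\preceq Q$. The two criteria therefore differ by at most $2\varepsilon(Y^TQ^{-1}Y+N)$.

The fitted outputs differ by $\Phi P\Phi^TQ^{-1}(Q-\widehat Q)\widehat Q^{-1}Y$. Since $\|\Sigma^{-1/2}\Phi P\Phi^TQ^{-1}\Sigma^{1/2}\|\le1$, the squared norm of this vector is at most
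$$L\varepsilon^2\|\Sigma^{1/2}\widehat Q^{-1}Y\|^2\le4L\varepsilon^2\,Y^TQ^{-1}Y.$$
Finally, $Y^TQ^{-1}Y\le\|Y\|^2/\min S=O_p(N)$, uniformly in $P$. ∎
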